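\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\MSER}{\mathrm{MSER}}
\newcommand{\MSDR}{\mathrm{MSDR}}
\newcommand{\SEP}{\mathrm{SEP}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\begin{document}

\title{Sign Error Control from Two Monotone Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When many normal means are tested, each rejection usually comes with a claim about a sign. Yu and Hoff (2018) gave procedures for controlling the rate at which these claims are wrong. They also gave a theorem: for symmetrically distributed means, the equal-tailed test both maximizes the sign discovery rate and minimizes the sign error rate. We derive their results from one observation. Relative to the null density, the density of the absolute observation is increasing, while the part of it that carries the wrong sign is decreasing. The theorem then reduces to one pointwise inequality, with no differentiation, and extends to all tests of a given size. The guarantees for the procedures also have short, self-contained proofs. The exception is a claimed finite-sample bound on the marginal sign error rate, which we show to be false.
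\end{abstract}

\section{Introduction}

Suppose that $\boldsymbol Y=(Y_1,\ldots,Y_m)$ follows the normal means model
\begin{equation}
\boldsymbol Y\mid\boldsymbol\theta\sim N(\boldsymbol\theta,\boldsymbol I),
\label{m1}
\end{equation}
and that no entry of $\boldsymbol\theta=(\theta_1,\ldots,\theta_m)$ is exactly zero. Rejecting $H_i:\theta_i=0$ is then never a mistake, but the sign reported with the rejection may be wrong. \citet{YH}, hereafter YH, studied how the level and the shape of the test affect the rate of such errors. Their paper has no numbered theorem. The result they call a theorem, which has the longest proof, is their Proposition 4.1 on the optimality of the equal-tailed test. Their abstract puts first the guarantees for two adaptive choices of level, their Propositions 2.2--2.5. We treat all of these, referring throughout to the arXiv version of January 2018.

\citet{BY} showed that the procedure of \citet{BH} controls a directional false discovery rate. \citet[Theorem 5]{GR} showed that its level can be doubled when no mean is zero, and the resulting rule is the loose control procedure of YH. Among the shortest proofs of such bounds is the leave-one-out argument presented by \citet{Wang}. The large-$m$ analysis of step-up thresholds through empirical distribution functions goes back to \citet{GW} and \citet{STS}. We use both ideas. \citet{Stephens} introduced the local false sign rate, and \citet[Theorem 3.2]{LT} showed that optimal procedures rank experiments by it, although under a constraint on sign errors and not on type I errors. Maximizing average power by applying the argument of \citet{NP} to a mixture is classical; see \citet{Wald} and \citet{Storey}. That sign agreement given $|Y_i|$ depends only on the distribution of $|\theta_i|$ is also known \citep{ZSS}. Our simplification is to write the probability of a sign error in the same form as the average power, so that one comparison settles both.

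Section 2 gives this representation and applies it to the adaptive procedures. Its propositions are numbered to match those of YH. Section 3 applies it to tests of fixed size. In Section 4 we compare the proofs with earlier ones. All proofs are in the Appendix, and none relies on a result from the multiple testing literature.

\section{Procedures for Controlling the Sign Error Rate}

\subsection{A Formula for the Marginal Sign Error Rate}

Let $p_i=2\Phi(-|Y_i|)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The usual level-$\alpha$ test reports the sign of $Y_i$ when $p_i\le\alpha$, that is, when $Y_i$ lies in
\[
C_\alpha=\{y:|y|\ge z_{1-\alpha/2}\},\qquad z_{1-\alpha/2}=\Phi^{-1}(1-\alpha/2).
\]
For any procedure, let $R_i$ indicate that a sign is reported in experiment $i$, and let $E_i$ indicate that a wrong sign is reported. With $R=\sum R_i$ and $E=\sum E_i$, the sign error proportion is $\SEP=E/(R\vee1)$ and the sign error rate is $\SER=\Ex[\SEP\mid\boldsymbol\theta]$.

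Marginal rates refer to the hierarchical model in which (\ref{m1}) holds and
\begin{equation}
\theta_1,\theta_2,\ldots\sim\text{i.i.d. }G,\qquad G(\{0\})=0 .
\label{m2}
\end{equation}
YH also assume that $G$ has a density, which we need only in Section 2.3. The marginal sign discovery rate is $\MSDR=\Pr(R_1=1)$, and the marginal sign error rate is $\MSER=\Pr(E_1=1\mid R_1=1)$. For a generic pair $(\theta,Y)$ and a Borel set $C$, put
\[
\beta(C)=\Pr(Y\in C),\qquad \gamma(C)=\Pr(Y\in C,\ \theta Y<0).
\]
We abbreviate $\beta(C_\alpha)$ and $\gamma(C_\alpha)$ to $\beta(\alpha)$ and $\gamma(\alpha)$, so that the usual test has $\MSER(\alpha)=\gamma(\alpha)/\beta(\alpha)$.

The two likelihood ratios of the title are
\[
u(x)=\Ex_G\big[e^{-\theta^2/2}\cosh(\theta x)\big],\qquad
v(x)=\tfrac12\,\Ex_G\big[e^{-\theta^2/2}e^{-|\theta|x}\big].
\]
Both are positive and at most $e^{x^2/2}$. From the integrands, $u$ increases strictly to infinity on $[0,\infty)$, and $v$ is strictly decreasing on $\mathbb R$.

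\begin{lemma}\label{lem}
If either $G$ or $C$ is symmetric about zero, then
\[
\beta(C)=\int_C u(|y|)\,\phi(y)\,dy,\qquad
\gamma(C)=\int_C v(|y|)\,\phi(y)\,dy .
\]
\end{lemma}

The set $C_\alpha$ is symmetric and has $\phi$-mass $\alpha$. Bounding $v$ above and $u$ below on this set gives, for every $G$ and every $\alpha\in(0,1]$,
\begin{equation}
\gamma(\alpha)\le\kappa\alpha/2,\qquad
\beta(\alpha)\ge\alpha\,u(z_{1-\alpha/2}),\qquad
\text{where }\ \kappa=2v(0)=\Ex_G[e^{-\theta^2/2}]<1 .
\label{bounds}
\end{equation}

\begin{proposition}\label{fixed}
The function $\MSER(\alpha)$ is continuous and strictly increasing on $(0,1]$, and tends to zero as $\alpha\to0$. At any fixed level $\alpha\in(0,1]$, $\SEP\to\MSER(\alpha)$ almost surely as $m\to\infty$.
\end{proposition}

\subsection{Loose Control}

Fix a target $\alpha_S\in(0,1)$ and put $c=2\alpha_S/m$. Let $R(\alpha)$ count the indices $j$ with $p_j\le\alpha$, and let $R^{-i}(\alpha)$ be the same count with $i$ omitted. YH define two procedures.
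\begin{enumerate}
\item Loose control (LC) rejects $H_i$ if $p_i\le\alpha_l$, where $\alpha_l$ is the largest $\alpha\in[0,1]$ with $\alpha\le cR(\alpha)$.
\item Non-asymptotic loose control (NLC) rejects $H_i$ if $p_i\le\alpha_l^i$, where $\alpha_l^i$ is the largest $\alpha\in[0,1]$ with $\alpha\le c(R^{-i}(\alpha)-1)_+$.
\end{enumerate}
Both report the sign of $Y_i$ upon rejection. Because the counts are nondecreasing, these maxima exist and lie in $\{1\wedge ck:0\le k\le m\}$. Almost surely no $p_i$ lies in this finite set, so it makes no difference that YH use strict inequalities to define rejection.

The two procedures have the same form. NLC rejects $H_i$ exactly when some $\alpha\in[p_i,1]$ satisfies its inequality, and for $\alpha\ge p_i$ we have $R^{-i}(\alpha)=R(\alpha)-1$. Thus each procedure rejects $H_i$ exactly when $p_i\le\hat\alpha$, where
\begin{equation}
\hat\alpha=\max\{\alpha\in[0,1]:\alpha\le c\,(R(\alpha)-d)_+\},
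\label{hat}
\end{equation}
with $d=0$ for LC and $d=2$ for NLC. In particular, $R=R(\hat\alpha)$ and $\hat\alpha\le cR$.

YH state that LC has $\MSER\le\alpha_S$ in probability as $m\to\infty$. This can refer to the random quantity $\MSER(\hat\alpha)$ or to the conditional error probability of the whole procedure. We prove both versions.

\begin{proposition}\label{asym}
Under (\ref{m1}) and (\ref{m2}), both LC and NLC satisfy
\[
\limsup_{m\to\infty}\MSER(\hat\alpha)\le\kappa\alpha_S\ \ \text{almost surely},
\qquad
\limsup_{m\to\infty}\Pr(E_1=1\mid R_1=1)\le\kappa\alpha_S .
\]
In particular, $\Pr(\MSER(\hat\alpha)\le\alpha_S)\to1$, where we set $\MSER(0)=0$.
\end{proposition}

Proposition 2.3 of YH asserts that NLC has $\MSER\le\alpha_S$ for every finite $m$ and every $G$. This is false whenever $\alpha_S<1/2$.

\begin{proposition}\label{counter}
Fix $m\ge3$ and let $G$ be uniform on $(-\epsilon,\epsilon)$. Under NLC, $\Pr(E_1=1\mid R_1=1)\to1/2$ as $\epsilon\to0$.
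\end{proposition}

The obstruction is the directional form of one noted by \citet{BH}: an error rate that conditions on a rejection cannot be controlled when there is no signal. The argument of YH bounds $(R^{-i}(\alpha_l^i)-1)_+$ by the total number of rejections, and this can fail when $H_i$ is not rejected. For example, if $m=3$ and $p_2,p_3<c<p_1$, then $\alpha_l^1=c$ and $R^{-1}(c)-1=1$, yet NLC rejects nothing. The finite-sample guarantee for SER is unaffected.

\begin{proposition}\label{ser}
For every $m$ and every fixed $\boldsymbol\theta$ with nonzero entries, both LC and NLC satisfy
\[
\SER\le\frac{\alpha_S}{m}\sum_{i=1}^m e^{-\theta_i^2/2}<\alpha_S .
\]
\end{proposition}

\subsection{Model Based Control}

An oracle who knows $G$ would use the largest level $\alpha_o\in(0,1]$ with $\MSER(\alpha_o)\le\alpha_S$. By Proposition \ref{fixed} this level exists, and it is the unique solution of $\MSER(\alpha)=\alpha_S$ whenever there is a solution. The tight control procedure of YH substitutes an estimate for $G$, which gives a function $\widehat{\MSER}$ and a corresponding level $\alpha_e$.

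\begin{proposition}\label{tight}
Let $G=G_\eta$ belong to a parametric family whose densities $g_\eta(\theta)$ are continuous in $\eta$. Estimate $G$ by $G_{\hat\eta}$, where $\hat\eta\stackrel{p}{\to}\eta$ as $m\to\infty$. Then $\widehat{\MSER}(\alpha)\stackrel{p}{\to}\MSER(\alpha)$ for each $\alpha\in(0,1]$, and $\alpha_e\stackrel{p}{\to}\alpha_o$.
\end{proposition}

\section{Optimal MSER and MSDR at a Fixed Type I Error Rate}

Now fix $\alpha\in(0,1)$ and let the shape of the test vary. YH consider the acceptance regions
\[
A(\alpha,s)=\big(\Phi^{-1}(\alpha s),\ \Phi^{-1}(1-\alpha(1-s))\big),\qquad 0<s<1 .
\]
Their Proposition 4.1 says that, for symmetric $G$, the choice $s=1/2$ maximizes MSDR and minimizes MSER. It is easier to discard the parameter $s$ and compare all rules at once. A \emph{sign rule of size $\alpha$} is a Borel set $C$ with $\int_C\phi=\alpha$, together with a measurable choice of the sign to report at each $y\in C$.

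\begin{proposition}\label{main}
Let $G$ be symmetric about zero. Every sign rule of size $\alpha$ satisfies
\[
\MSDR\le\beta(\alpha),\qquad \MSER\ge\gamma(\alpha)/\beta(\alpha).
\]
The usual test attains both bounds, and both inequalities are strict unless $C=C_\alpha$ up to a Lebesgue null set. In particular, among the regions $A(\alpha,s)$, the value $s=1/2$ is the unique maximizer of MSDR and the unique minimizer of MSER.
\end{proposition}

The reason is visible in Lemma \ref{lem}. Any competitor to $C_\alpha$ trades some $\phi$-mass in the tails for the same mass nearer to zero, where $u$ is smaller and $v$ is larger. It therefore makes fewer discoveries and more errors.

\section{Discussion}

The only earlier proof we know of the full optimality theorem is that of YH. It folds the integral for MSDR, differentiates a sum of four normal probabilities twice in $s$, and compares exponentials to obtain concavity. That comparison uses $\Phi^{-1}(\alpha s)<0$, and a second calculation of the same kind, for the error probability, is left to the reader. Here the single inequality (\ref{swap}) replaces both calculations. It covers every $\alpha\in(0,1)$ and every rejection region, and it gives uniqueness.

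For asymptotic loose control, YH combine the false coverage rate theorem of \citet{BY} with a variance calculation for SEP that is carried out only at a fixed level. The proof here needs neither. It rests on the chain $\gamma(\hat\alpha)\le\kappa\hat\alpha/2\le\kappa\alpha_SR/m$, which holds at the random level itself. For model based control, Lemma \ref{lem} supplies the uniqueness of the root, which YH assume, and monotonicity replaces their appeal to M-estimation.

For the SER bound on LC, our proof is the known leave-one-out argument, and we do not claim to improve on that argument. What (\ref{hat}) adds is that the same lines cover NLC. This needs a proof, because making fewer rejections can increase an error proportion.

\section*{Appendix}

We begin with the optimality theorem, for which the first two proofs suffice. The later proofs use two textbook results besides the usual limit theorems. The Glivenko--Cantelli theorem says that the empirical distribution function of an i.i.d.\ sample converges uniformly, almost surely, to the true one. Scheff\'e's lemma says that probability densities converging pointwise to a probability density converge in $L^1$.

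\begin{proof}[Proof of Lemma \ref{lem}]
Let $G$ be symmetric. Given $|\theta|=t$, the two cases $\theta=\pm t$ contribute
\begin{equation}
\tfrac12\phi(y\mp t)=\tfrac12e^{-t^2/2}e^{\pm ty}\,\phi(y)
\label{two}
\end{equation}
to the density of $Y$. Their sum is $e^{-t^2/2}\cosh(ty)\phi(y)$, and the one with $\theta y<0$ is $\frac12e^{-t^2/2}e^{-t|y|}\phi(y)$. Integrating over $t$ and over $y\in C$ gives the two formulas.

If instead $C$ is symmetric, multiply $(\theta,Y)$ by an independent fair sign. This makes $G$ symmetric, and it preserves the model (\ref{m1}), the functions $u$ and $v$, and both events.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Write $z=z_{1-\alpha/2}$, and let $w$ be either of the strictly increasing functions $u$ and $-v$ on $[0,\infty)$. Since $C$ and $C_\alpha$ have the same $\phi$-mass,
\begin{equation}
\int_{C_\alpha}w(|y|)\phi(y)\,dy-\int_{C}w(|y|)\phi(y)\,dy
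=\int\big(\one_{C_\alpha}(y)-\one_C(y)\big)\big(w(|y|)-w(z)\big)\phi(y)\,dy\ \ge0 .
\label{swap}
\end{equation}
Indeed, both bracketed factors are nonnegative when $|y|\ge z$ and nonpositive when $|y|<z$. The second vanishes only at $\pm z$, so the inequality is strict unless $C=C_\alpha$ up to a null set. By Lemma \ref{lem}, the two choices of $w$ give $\beta(C)\le\beta(\alpha)$ and $\gamma(C)\ge\gamma(\alpha)$.

The rule has $\MSDR=\beta(C)$. Its error probability is at least $\gamma(C)$, because by (\ref{two}) reporting the sign opposite to that of $y$ replaces $v(|y|)$ by the larger value $v(-|y|)$. Dividing gives $\MSER\ge\gamma(C)/\beta(C)\ge\gamma(\alpha)/\beta(\alpha)$, with the stated strictness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fixed}]
By Lemma \ref{lem}, $\MSER(\alpha)$ is the average of $v/u$ over $[z_{1-\alpha/2},\infty)$ with the positive integrable weight $u\phi$. The function $v/u$ decreases strictly to zero. The average is therefore continuous in the endpoint and decreases strictly to zero as the endpoint grows. At a fixed level, the strong law gives $E/m\to\gamma(\alpha)$ and $R/m\to\beta(\alpha)>0$.
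\end{proof}

\begin{proof}[Proof of Proposition \ref{asym}]
By (\ref{bounds}) and $\hat\alpha\le cR$,
\begin{equation}
\gamma(\hat\alpha)\le\kappa\hat\alpha/2\le\kappa\alpha_S\,R/m .
\label{chain}
\end{equation}
Apply the Glivenko--Cantelli theorem to the $p_i$, and to the variables that equal $p_i$ when $\theta_iY_i<0$ and equal $2$ otherwise. Since the convergence is uniform, it holds at $\hat\alpha$:
\[
\delta_m=|R/m-\beta(\hat\alpha)|+|E/m-\gamma(\hat\alpha)|\to0\quad\text{almost surely.}
\]
Next we keep the denominators away from zero. By (\ref{bounds}), $\beta(\alpha)/\alpha\to\infty$ as $\alpha\to0$, so we can fix $a\in(0,1]$ with $a<2\alpha_S\beta(a)$. Almost surely $c(R(a)-d)_+\to2\alpha_S\beta(a)$. Hence, for all large $m$, (\ref{hat}) gives $\hat\alpha\ge a$ and so $\beta(\hat\alpha)\ge\beta(a)>0$. Dividing (\ref{chain}) by $\beta(\hat\alpha)$ yields $\MSER(\hat\alpha)\le\kappa\alpha_S(1+\delta_m/\beta(a))$ for these $m$, which proves the first bound.

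For the second, (\ref{chain}) gives $E/m\le\kappa\alpha_SR/m+\delta_m$. Taking expectations and using exchangeability,
\[
\Pr(E_1=1)\le\kappa\alpha_S\Pr(R_1=1)+\Ex[\delta_m].
\]
Here $\Ex[\delta_m]\to0$ by bounded convergence, and $\liminf\Pr(R_1=1)=\liminf\Ex[R/m]\ge\beta(a)$ by Fatou's lemma. Divide by $\Pr(R_1=1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
Let $D$ be the event that NLC rejects $H_1$, and let $P_{\boldsymbol\theta}$ denote the law (\ref{m1}). As $m\ge3$, (\ref{hat}) shows that $D$ contains $\{\max_ip_i\le c\}$, so $P_{\boldsymbol0}(D)>0$. By Scheff\'e's lemma, the $P_{\boldsymbol\theta}$-probability of any fixed event is continuous in $\boldsymbol\theta$. Each sign of $\theta_1$ has probability $1/2$, so as $\epsilon\to0$ we have $\Pr(R_1=1)\to P_{\boldsymbol0}(D)$ and
\[
\Pr(E_1=1)\to\tfrac12P_{\boldsymbol0}(D,\,Y_1<0)+\tfrac12P_{\boldsymbol0}(D,\,Y_1>0)=\tfrac12P_{\boldsymbol0}(D).\qedhere
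\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{ser}]
Let $a_i$ be defined by (\ref{hat}) with $R^{-i}(\alpha)+1$ in place of $R(\alpha)$. It is independent of $Y_i$. If $H_i$ is rejected, these two counts agree for all $\alpha\ge\hat\alpha$, and so $0<p_i\le a_i=\hat\alpha\le cR$. Therefore
\[
\frac{E_i}{R\vee1}\le\frac{c}{a_i}\,\one(p_i\le a_i,\ \theta_iY_i<0),
\]
where the right side is read as zero if $a_i=0$. Condition on $a_i$ and apply the first bound in (\ref{bounds}) with $G$ the point mass at $\theta_i$. The right side has expectation at most $ce^{-\theta_i^2/2}/2=\alpha_Se^{-\theta_i^2/2}/m$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tight}]
Both $\beta(\alpha)>0$ and $\gamma(\alpha)$ are integrals of bounded functions of $\theta$ against $g_\eta$, so by Scheff\'e's lemma they are continuous in $\eta$. This gives $\widehat{\MSER}(\alpha)\stackrel{p}{\to}\MSER(\alpha)$.

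Proposition \ref{fixed} applies to both $G_\eta$ and $G_{\hat\eta}$. If $0<a<\alpha_o$, then $\MSER(a)<\alpha_S$. With probability tending to one, $\widehat{\MSER}(a)<\alpha_S$ as well, and then $\alpha_e\ge a$. If $\alpha_o<b\le1$, then $\MSER(b)>\alpha_S$, and in the same way $\alpha_e<b$ with probability tending to one.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH}
Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc. Ser. B} 57, 289--300.

\bibitem[Benjamini and Yekutieli(2005)]{BY}
Benjamini, Y. and D. Yekutieli (2005). False discovery rate-adjusted multiple confidence intervals for selected parameters. \emph{J. Amer. Statist. Assoc.} 100, 71--93.

\bibitem[Genovese and Wasserman(2002)]{GW}
Genovese, C. and L. Wasserman (2002). Operating characteristics and extensions of the false discovery rate procedure. \emph{J. Roy. Statist. Soc. Ser. B} 64, 499--517.

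\bibitem[Guo and Romano(2015)]{GR}
Guo, W. and J. P. Romano (2015). On stepwise control of directional errors under independence and some dependence. \emph{J. Statist. Plann. Inference} 163, 21--33. arXiv:1602.02854.

\bibitem[Leung and Tran(2022)]{LT}
Leung, D. and N. Tran (2022). Adaptive procedures for directional false discovery rate control. arXiv:2201.05828.

\bibitem[Neyman and Pearson(1933)]{NP}
Neyman, J. and E. S. Pearson (1933). On the problem of the most efficient tests of statistical hypotheses. \emph{Philos. Trans. Roy. Soc. London Ser. A} 231, 289--337.

\bibitem[Stephens(2017)]{Stephens}
Stephens, M. (2017). False discovery rates: a new deal. \emph{Biostatistics} 18, 275--294.

\bibitem[Storey(2007)]{Storey}
Storey, J. D. (2007). The optimal discovery procedure: a new approach to simultaneous significance testing. \emph{J. Roy. Statist. Soc. Ser. B} 69, 347--368.

\bibitem[Storey et~al.(2004)]{STS}
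Storey, J. D., J. E. Taylor, and D. Siegmund (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. \emph{J. Roy. Statist. Soc. Ser. B} 66, 187--205.

\bibitem[van Zwet et~al.(2021)]{ZSS}
van Zwet, E., S. Schwab, and S. Senn (2021). The statistical properties of RCTs and a proposal for shrinkage. \emph{Statistics in Medicine} 40, 6107--6117.

\bibitem[Wald(1943)]{Wald}
Wald, A. (1943). Tests of statistical hypotheses concerning several parameters when the number of observations is large. \emph{Trans. Amer. Math. Soc.} 54, 426--482.

\bibitem[Wang(2022)]{Wang}
Wang, R. (2022). Elementary proofs of several results on false discovery rate. arXiv:2201.09350.

\bibitem[Yu and Hoff(2018)]{YH}
Yu, C. and P. D. Hoff (2018). Adaptive sign error control. arXiv:1801.00152.

\end{thebibliography}

\end{document}
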